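\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Cond}{Condition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\md}{\,\mathsf{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{Hug between modes: polynomial mixing on Gaussian location mixtures without tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hug kernel of Ludkin and Sherlock follows a contour of the target using many short steps. In their bimodal experiment, Hug and Hop changed mode about $1.5$ times as efficiently as Hamiltonian Monte Carlo. We show that with one long step the advantage can be exponential. For an equal mixture of two unit-covariance Gaussians a large distance $D$ apart, in any dimension $d\ge2$, the best mode-switching probability of single-bounce Hug has exact order $D^{-3}$. When $d\ge D^2$, unit-mass Hamiltonian Monte Carlo has a cost per switch that is exponential in $D^2$ for every leapfrog step size outside $(1.99,2)$. Our main result removes the symmetry. It covers every finite mixture of unit-covariance Gaussians whose means lie in a hyperplane, which can always be arranged by appending one coordinate. With one bounce, a uniformly random integration time and a suitable Hop scale, lazy Hug and Hop has a relaxation time polynomial in the dimension, the diameter of the means and the reciprocal of the smallest weight. Replacing Hop by a Crank--Nicolson Langevin step removes the dependence on dimension. Examples show that neither the common covariance nor the dependence on the weights can be dropped.
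\end{abstract}

\section{Introduction}

Gradient-based Markov chain Monte Carlo algorithms are generally expected to fail on targets with well-separated modes, because the gradient within one mode says almost nothing about the others. For Hamiltonian Monte Carlo with exact dynamics, \citet{MPS2018} prove that the cost of moving between two Gaussian modes is exponential in their squared separation. The usual remedy is tempering. For mixtures of translates of a smooth, strongly log-concave density, \citet{GLR2018} show that simulated tempering has polynomial cost. \citet{Zhou2025} reduces the bound to order $d^2\log^2R$ in the dimension, $d$, and the spread of the modes, $R$, given good estimates of the normalising constants. Other remedies use local optimisation \citep{TH2001}, scores of noised versions of the target \citep{CLY2026}, or a reflection through a centre of symmetry that is known in advance \citep{Mou2019}.

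Hug and Hop \citep{LS2023} uses none of these devices. Its first kernel, \emph{Hug}, stays close to a contour of the target by repeating the velocity reflection of the Bouncy Particle Sampler \citep{BVD2018}. Its second kernel, \emph{Hop}, changes contour. The error analysis of \citet{LS2023} and the limiting differential equation of \citet{ASS2025} both concern short steps, and a path that follows a contour continuously cannot reach a different connected component of it. Nonetheless, \citet[Section 3]{LS2023} draw attention to a bimodal example in which their algorithm beats Hamiltonian Monte Carlo by a factor of about $1.5$.

We investigate how large this advantage can be. A single bounce, however long the step, is a half-turn about the gradient line at the bounce point. If the bounce point falls on the watershed between two components of the same spherical shape, the half-turn carries one component onto the other. For two equally weighted Gaussians, Theorem~\ref{thm:two} gives the asymptotic probability of such a jump, and a bound of the same order that holds for every integration time.

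Our main result, Theorem~\ref{thm:main}, shows that these jumps connect all the components of a mixture of unit-covariance Gaussians at a polynomial rate that does not depend on dimension. It assumes no symmetry and no minimum separation, only one spare coordinate. Theorem~\ref{thm:conv} turns this into convergence bounds. To our knowledge these are the first polynomial bounds over this class for a fixed, untempered chain that uses only the target density and its gradient. The tempering bounds remain better in their dependence on the separation and the weights, and they allow non-Gaussian components. All proofs are in the appendices.

\subsection{Notation}\label{sec:notation}

The target density on $\RR^d$ is $\pi$, and we write $g=\nabla\log\pi$ and $\ghat=g/\norm{g}$. Our targets are analytic, so $\ghat$ is defined almost everywhere. The $\Normal(0,s^2I)$ density, in the dimension of its argument, is $\phi_s$. We write $\phi=\phi_1$, and $\Phi$ for the standard Gaussian distribution function. Unless stated otherwise,
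\begin{equation}\label{eq:mix}
 \pi(x)=\sum_{k=1}^K w_k\pi_k(x),\qquad \pi_k(x)=\phi(x-m_k),\qquad K\ge2,
\end{equation}
with positive weights. A known common covariance reduces to this case by global preconditioning. Set $w=\min_kw_k$ and $L=\log(1/w)$, so that $L\ge\log K\ge\log2$.

A \emph{cut} is a non-empty proper subset $S$ of $\{1,\dots,K\}$, and its \emph{gap} is $\min_{k\in S,\,l\notin S}\norm{m_k-m_l}$. The largest gap over all cuts is denoted by $D$. It is at most the diameter of the set of means.

The letter $C$ denotes a positive absolute constant that may change between appearances. Since $w\le1/2$, absolute constants and powers of $K$ and $L$ can be absorbed into $w^{-C}$. The Dirichlet form of a $\pi$-reversible kernel $\sP$ is $\cE(f)=\frac12\iint\{f(x)-f(y)\}^2\pi(x)\sP(x,\mathsf{d}y)\md x$.

\section{Hug with a single bounce}

\subsection{The bounce as a half-turn}\label{sec:half}

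Take one bounce, $B=1$, and an integration time of $T=2s$. From the current point, $x$, Hug proceeds as follows.
\begin{itemize}
\item[] Draw $v\sim\Normal(0,I_d)$ and move to $z=x+sv$.
\item[] Reflect: $v'=v-2\{v^\top\ghat(z)\}\ghat(z)$.
\item[] Propose $y=z+sv'$, and accept with probability $1\wedge\{\pi(y)/\pi(x)\}$.
\end{itemize}
Eliminating $v$ gives $y=\sF_zx$, where
\[
 \sF_zx=z+\{2\ghat(z)\ghat(z)^\top-I\}(x-z).
\]
The map $\sF_z$ is an isometry and is its own inverse. It fixes the axis $z+\RR g(z)$ and reverses every direction perpendicular to that axis. The kernel for the position is therefore reversible, with Dirichlet form
\begin{equation}\label{eq:form}
 \cE_s(f)=\frac12\iint\{f(x)-f(\sF_zx)\}^2\,\phi_s(z-x)\,\{\pi(x)\wedge\pi(\sF_zx)\}\md x\md z.
\end{equation}

For the target \eqref{eq:mix}, Tweedie's formula \citep[e.g.][]{Efron2011} reads
\[
 z+g(z)=c(z):=\sum_{j}\omega_j(z)m_j,\qquad \omega_j(z)=w_j\pi_j(z)/\pi(z).
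\]
So the axis always passes through $c(z)$. If a single component dominates at $z$, then $\sF_z$ approximately preserves that component. More generally, $\sF_zx=c+(2\ghat\ghat^\top-I)(x-c)$, and so, with $m_{kl}=(m_k+m_l)/2$,
\begin{equation}\label{eq:miss}
 \norm{\sF_zm_k-m_l}^2=4\norm{(I-\ghat\ghat^\top)(c-m_{kl})}^2+\{\ghat^\top(m_k-m_l)\}^2.
\end{equation}
Thus $\sF_z$ exchanges components $k$ and $l$ when $c(z)$ is their midpoint and $g(z)$ is perpendicular to the line joining them. The density at $z$ may be exponentially small, but it does not enter the acceptance probability.

\subsection{Two modes}\label{sec:two}

Consider first
\begin{equation}\label{eq:two}
 \pi=\tfrac12\Normal(-ae_1,I_d)+\tfrac12\Normal(ae_1,I_d),\qquad a=D/2,\quad d\ge2.
\end{equation}
The \emph{switching probability} of a kernel is the probability, at stationarity, that one application changes the sign of $x_1$. Here $c(z)=a\tanh(az_1)e_1$, which is within $\mathcal{O}(1)$ of the midpoint when $z_1=\mathcal{O}(D^{-2})$. A step of length comparable with $D$ should land in this window with a probability of order $D^{-3}$. The following theorem, proved in Appendix~\ref{app:two}, confirms this.

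\begin{theorem}\label{thm:two}
Let $p_{hug}$ be the switching probability of single-bounce Hug on the target \eqref{eq:two}.
\begin{enumerate}
\item[(i)] For every $T>0$, $\;p_{hug}\le10D^{-3}+2\exp(-D^2/32)$.
\item[(ii)] Let $T=\theta D$ for a fixed $\theta>0$. As $D\to\infty$, uniformly in $d\ge2$,
\[
 D^3p_{hug}=32\,\phi(0)\,\frac{\phi(1/\theta)}{\theta}\;
 \EE\left[\left(1+\frac{1}{\theta^2\chi^2_{d-1}}\right)^{-1/2}\right]+o(1),
\]
and the stationary acceptance rate tends to $\Phi(1/\theta)$.
\end{enumerate}
\end{theorem}

At $\theta=1$ the leading constant rises from about $1.62$ when $d=2$ to about $3.09$ as $d\to\infty$, so extra dimensions help slightly. In the latter limit the best value of $\theta$ is $1$, with an acceptance rate of $\Phi(1)\approx0.84$. This tuning is far from the one in the bimodal experiment of \citet{LS2023}, which used $16$ short steps, and we do not claim that the same mechanism explains that experiment.

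\subsection{Contrast with Hamiltonian Monte Carlo}

The bounds of \citet{MPS2018} concern exact Hamiltonian dynamics. Since Hug gains from a very coarse discretisation, a fair comparison must allow the leapfrog integrator a coarse step too. Proposition~\ref{prop:hmc} is proved in Appendix~\ref{app:hmc}.

\begin{proposition}\label{prop:hmc}
On the target \eqref{eq:two}, Hamiltonian Monte Carlo with an identity mass matrix and $n$ leapfrog steps of size $\delta$ has a switching probability of at most
\[
 16n\exp\{-(4-\delta^2)D^2/512\}\quad\text{if }\delta<2,
 \qquad\text{and}\qquad 2^{-(d-1)/2}\quad\text{if }\delta\ge2.
\]
\end{proposition}

Hence, if $d\ge D^2$ and $\delta\notin(1.99,2)$, each switch costs at least $C^{-1}\exp(D^2/C)$ gradient evaluations on average, whatever the value of $n$. Hug needs $\mathcal{O}(D^3)$. The first bound degenerates as $\delta$ increases to the stability limit of $2$, and we make no claim about such tunings.

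\subsection{General mixtures}\label{sec:general}

With more components the argument of Section~\ref{sec:two} breaks down. A long step moves the bounce point a long way in every direction, so a third component may dominate on almost all of the watershed between a chosen pair. Several components may also share the weight at $z$, which pulls $c(z)$ away from the midpoints.

Some condition is needed, since in one dimension $\sF_z$ is the identity. The following is enough.

\begin{Cond}[Spare coordinate]\label{cond:spare}
The dimension is $d\ge2$, and $m_1,\dots,m_K$ lie in a common affine hyperplane.
\end{Cond}

Condition~\ref{cond:spare} is automatic when $d\ge K$. Otherwise it can be enforced by appending one independent $\Normal(0,1)$ coordinate to the target. The algorithm does not need to know the hyperplane. Write $V(f)=\sum_kw_k\Var_{\pi_k}(f)$ for the variance within components. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.

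\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let the target \eqref{eq:mix} satisfy Condition~\ref{cond:spare}. Let $\cE_{hug}$ be the Dirichlet form of single-bounce Hug with $T$ drawn afresh at each iteration from $\mathsf{Unif}[0,T_{\max}]$, where $T_{\max}>0$ and $T_{\max}\ge D$. Then, for all $f\in L^2(\pi)$,
\begin{equation}\label{eq:main}
 \Var_\pi(f)\le w^{-C}\left\{V(f)+D^2\,T_{\max}\,\cE_{hug}(f)\right\}.
\end{equation}
\end{theorem}

With $T_{\max}=D$ the coefficient of $\cE_{hug}$ is $w^{-C}D^3$. No distribution for $T$ gives a smaller power of $D$. Indeed, on the target \eqref{eq:two} the function $f=\mathrm{sign}(x_1)$ has unit variance and exponentially small $V(f)$, while $\cE_{hug}(f)=2p_{hug}$ is bounded by Theorem~\ref{thm:two}(i). The exponent $C$ that our proof gives is very large, and we have not tried to reduce it.

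To prove the theorem we show that every cut is crossed, and we let the noise choose the pair that crosses it. Displacing the bounce point is equivalent to tilting the weights $w_j$. For each displacement we find the highest pass between the two sides of the cut in the tilted landscape. At that height the level sets of the components are balls, and balls from opposite sides cannot overlap. This forces every component that carries appreciable weight at the pass to lie near a single line. Sliding the bounce point parallel to that line then sweeps $c(z)$ close to a midpoint.

\subsection{Ergodicity and convergence}\label{sec:conv}

By Theorem~\ref{thm:main}, the kernel that accompanies Hug only needs to control $V(f)$. We consider two Metropolis--Hastings kernels, with proposals
\begin{align}
 Y\mid x&\sim\Normal\left(x,\ \frac{\mu^2}{1\vee\norm{g(x)}^2}I_d\right),\label{eq:hop}\\
 Y\mid x&\sim\Normal\left(x+\{1-(1-h)^{1/2}\}g(x),\ hI_d\right).\label{eq:pcn}
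\end{align}
The first is Hop, in the form used in practice by \citet{LS2023}, with its two scales equal: $\lambda=\mu$. The second is the preconditioned Crank--Nicolson Langevin proposal \citep{Cotter2013}.

One iteration, $\sP$, applies Hug and then the second kernel. Both are made lazy: each is skipped, independently, with probability $1/2$. The \emph{relaxation time} is the smallest $\tau$ for which $\Var_\pi(\sP f)\le\frac{\tau}{1+\tau}\Var_\pi(f)$ for all $f$. Theorem~\ref{thm:conv} is proved in Appendix~\ref{app:conv}.

\begin{theorem}\label{thm:conv}
There are absolute constants $C$ and $\epsilon_0>0$ such that the following holds. Let the target \eqref{eq:mix} satisfy Condition~\ref{cond:spare}, let $R\ge1$ bound the diameter of the means, and let Hug use one bounce with $T\sim\mathsf{Unif}[0,R]$.
\begin{enumerate}
\item[(i)] With the Hop proposal \eqref{eq:hop} and $\mu=\epsilon_0/(R^2d)$, $\;\tau\le w^{-C}R^4d^2(d+R^2)$.
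\item[(ii)] With the proposal \eqref{eq:pcn} and $h=\epsilon_0/(R^2L)$, $\;\tau\le w^{-C}R^3$.
\end{enumerate}
On the target \eqref{eq:two} with $R=D\ge C$, the chain in (ii) has $\tau\ge R^3/C$.
\end{theorem}

Each iteration uses a bounded number of evaluations of $\pi$ and $g$. The bounds do not need a warm start. If $x_0$ is within $R$ of some mean, then $\Normal(x_0,I_d)$ has a $\chi^2$ divergence from $\pi$ of at most $e^{R^2}/w$. This falls to $\epsilon$ within $\lceil(1+\tau)\{R^2+L+\log(1/\epsilon)\}\rceil$ iterations.

The polynomial in (i) comes from a cautious tuning of Hop, and we do not claim that it is sharp. Regarding (ii), a purpose-built algorithm could learn the span of the means from values of $c(z)$ and discard the other coordinates. The chain here learns nothing, and its bound is still free of $d$.

\subsection{Limits of the mechanism}

The next two examples, proved in Appendix~\ref{app:limits}, show that the common covariance and the dependence on the weights in Theorem~\ref{thm:main} are both needed.

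\begin{proposition}\label{prop:limits}
Let $a\ge1$, and let Hug use $\Normal(0,I_d)$ velocities.
\begin{enumerate}
\item[(i)] Let $\pi=\frac12\Normal(-ae_1,I_d)+\frac12\Normal(ae_1,4I_d)$. For every $T$ and every number of bounces, the switching probability is at most $(4/5)^{d/2}+\exp(-a^2/8)$.
\item[(ii)] Let $n\ge2$ and $d\ge n+8a^2$. In \eqref{eq:mix} take the $2n$ means $\pm ae_1$ and $\pm ae_j/2$, $j=2,\dots,n$, with $w_k\propto\exp(\norm{m_k}^2/2)$. For every $T$, the single-bounce switching probability is at most $C_na^{-3n}$, where $C_n$ depends only on $n$.
\end{enumerate}
\end{proposition}

In (i) the two components occupy different ranges of $\log\pi$. This is a familiar obstruction, both for symmetric proposals \citep{CPS1994} and for tempering \citep{WSH2009}. In (ii), components of exponentially small mass hide the watershed between the two that matter. Taking $f=\mathrm{sign}(x_1)$ shows that $w^{-C}$ in \eqref{eq:main} cannot be replaced by a function of $K$ alone, even if $D^2$ is replaced by a larger fixed power. We do not know whether several long bounces can improve on the order $D^3$ for the cost per switch.

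\appendix

\section{Proofs for two modes}

\subsection{An overlap bound}

Throughout the appendices $\sigma=(1+s^2)^{1/2}$. For the target \eqref{eq:mix}, define
\[
 O_{kl}(z)=\int\phi_s(z-x)\{\pi_k(x)\wedge\pi_l(\sF_zx)\}\md x.
\]

\begin{lemma}\label{lem:overlap}
Let $A_j=\phi_\sigma(z-m_j)$ and $M=(s/\sigma)\norm{\sF_zm_k-m_l}$. Then
\[
 2(A_k\wedge A_l)\Phi(-M/2)\le O_{kl}(z)\le2(A_k\vee A_l)\Phi(-M/2),
 \qquad O_{kl}(z)\le(A_kA_l)^{1/2}e^{-M^2/8}.
\]
\end{lemma}

\begin{proof}
Since $\sF_z$ is an isometric involution that fixes $z$, we have $\pi_l(\sF_zx)=\phi(x-\sF_zm_l)$ and $\norm{z-\sF_zm_l}=\norm{z-m_l}$. Apply the identity
\[
 \phi_s(z-x)\phi(x-m)=\phi_\sigma(z-m)\,\phi_{s/\sigma}\{x-(z+s^2m)/\sigma^2\}
\]
with $m=m_k$ and with $m=\sF_zm_l$. The means of the two resulting densities in $x$ are $M$ standard deviations apart. The minimum of these densities integrates to $2\Phi(-M/2)$, and their geometric mean integrates to $e^{-M^2/8}$.
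\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $m_1=-ae_1$, $m_2=ae_1$, $y=\sF_zx$ and $J=\int O_{12}(z)\md z$. By reversibility,
\[
 p_{hug}=\iint_{x_1<0<y_1}\phi_s(z-x)\left[\{\pi_1(x)+\pi_2(x)\}\wedge\{\pi_1(y)+\pi_2(y)\}\right]\md x\md z.
\]
The term in square brackets lies between $\pi_1(x)\wedge\pi_2(y)$ and $\{\pi_1(x)\wedge\pi_2(y)\}+\pi_2(x)+\pi_1(y)$. Under $\phi_s(z-x)\md x\md z$, both $x$ and $y$ have Lebesgue measure as their marginal. Hence
\begin{equation}\label{eq:pJ}
 |p_{hug}-J|\le2\Phi(-a).
\end{equation}
Write $t=a\tanh(az_1)$, so that $c(z)=te_1$. Then \eqref{eq:miss} and a direct calculation give
\begin{equation}\label{eq:Mtwo}
 M^2=\frac{4s^2}{\sigma^2}\left\{t^2+(a^2-t^2)\ghat_1^{\,2}\right\},
 \qquad(A_1A_2)^{1/2}=e^{-a^2/(2\sigma^2)}\phi_\sigma(z).
\end{equation}

\emph{Part (i).} If $s<1$, Lemma~\ref{lem:overlap} gives $J\le e^{-a^2/4}$. If $s\ge1$, then $M^2\ge2t^2\ge(a^4z_1^2)\wedge a^2$, because $2\tanh^2u\ge u^2\wedge1$. So
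\[
 J\le e^{-a^2/(2\sigma^2)}\int\phi_\sigma(z_1)e^{-a^4z_1^2/8}\md z_1+e^{-a^2/8}
 \le\frac{2e^{-a^2/(2\sigma^2)}}{\sigma a^2}+e^{-a^2/8}
 \le\frac{2e^{-1/2}}{a^3}+e^{-a^2/8}.
\]
Combine this with \eqref{eq:pJ}, $a=D/2$ and $16e^{-1/2}<10$.

\emph{Part (ii).} Now $s=\theta a$. The region $|z_1|>1/a$ contributes at most $e^{-a^2/8}$ to $J$. On the remainder substitute $z=(r/a^2,\sigma\zeta)$, with $|r|\le a$ and $\zeta\in\RR^{d-1}$. This gives
\[
 a^3J=\frac a\sigma\,\EE\left[\int_{-a}^aU(r,\zeta)\md r\right]+o(1),\qquad\zeta\sim\Normal(0,I_{d-1}).
\]
By Lemma~\ref{lem:overlap}, $U\le e^{-r^2/8}$, and $U$ lies between the two numbers $2\phi\{(a\pm r/a^2)/\sigma\}\Phi(-M/2)$. As $a\to\infty$ we have $\sigma/a\to\theta$, $s/\sigma\to1$, $t\to r$ and
\[
 a^2\ghat_1^{\,2}=\frac{a^2(t-z_1)^2}{(t-z_1)^2+\sigma^2\norm{\zeta}^2}\to\frac{r^2}{\theta^2\norm{\zeta}^2}.
\]
For any $\epsilon>0$ these limits are uniform over bounded $r$ and $\norm{\zeta}\ge\epsilon$. Also $\Pr(\norm{\zeta}<\epsilon)\le\epsilon$ for every $d\ge2$. Hence, uniformly in $d$,
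\[
 a^3J=\frac{\phi(1/\theta)}{\theta}\,\EE\left[\int2\Phi\left\{-|r|\left(1+\theta^{-2}\norm{\zeta}^{-2}\right)^{1/2}\right\}\md r\right]+o(1).
\]
The stated formula follows from $\int2\Phi(-|r|)\md r=4\phi(0)$ and $D^3=8a^3$.

By symmetry and the argument for \eqref{eq:pJ}, the acceptance rate is $\int O_{11}(z)\md z+o(1)$. By Lemma~\ref{lem:overlap} this integral equals $\EE[2\Phi(-M/2)]$, where now $z\sim\Normal(m_1,\sigma^2I)$ and $M=2(s/\sigma)(a+t)(1-\ghat_1^{\,2})^{1/2}$. On $\{z_1\le-1\}$ we have $a+t\le2ae^{-2a}$, so $M\to0$. On $\{z_1\ge0\}$ we have $a+t\ge a$ and $1-\ghat_1^{\,2}\ge z_2^2/\{z_2^2+(a+|z_1|)^2\}$, so $M\to\infty$ in probability. The probabilities of these two events tend to $\Phi(1/\theta)$ and $1-\Phi(1/\theta)$, and none of these estimates involves $d$.\qed

\subsection{Proof of Proposition~\ref{prop:hmc}}\label{app:hmc}

The target is a product, so the leapfrog map acts on each coordinate separately.

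Let $\delta<2$ and $b=(1-\delta^2/4)^{1/2}$. By symmetry we may start from $\Normal(-ae_1,I)$. With $u=x_1+a$, the force on the first coordinate is $-u+a\{1+\tanh(ax_1)\}$. Its second term is at most $2ae^{-a^2}$ when $|u|\le a/2$. The leapfrog step for the force $-u$ alone acts on $(u,v_1)$ through the matrix
\begin{equation}\label{eq:leap}
 \begin{pmatrix}1-\delta^2/2&\delta\\-\delta(1-\delta^2/4)&1-\delta^2/2\end{pmatrix},
\end{equation}
which preserves $N=(b^2u^2+v_1^2)^{1/2}$. The true step adds a half-kick from the second term before and after this map. While $|u|\le a/2$, each half-kick changes $N$ by at most $2ae^{-a^2}$.

Suppose that $16n\le be^{a^2}$. If $N\le ba/4$ initially, then by induction $N\le ba/2$ and $|u|\le a/2$ throughout, so there is no switch. The switching probability is therefore at most $\Pr(u^2+v_1^2>b^2a^2/16)=\exp(-b^2a^2/32)$, and $b^2a^2/32=(4-\delta^2)D^2/512$. If instead $16n>be^{a^2}$, the stated bound exceeds $1$. This is immediate when $ba<1$, and otherwise $16n>e^{a^2}/a\ge e^{a^2/2}$.

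Now let $\delta\ge2$, and let $r$ be the acceptance ratio. The acceptance rate is at most $\EE[r^{1/2}]$, which factorises over the coordinates. The first factor is at most $1$, by volume preservation and the Cauchy--Schwarz inequality. Each of the other factors equals
\[
 \det\{(I+A^\top A)/2\}^{-1/2}=2\{2+\mathrm{tr}(A^\top A)\}^{-1/2},
\]
where $A$ is the $n$th power of \eqref{eq:leap}. In terms of Chebyshev polynomials evaluated at $1-\delta^2/2\le-1$, we have $|A_{11}|=|A_{22}|=|T_n|\ge1$ and $|A_{12}|=\delta|U_{n-1}|\ge2$. So $\mathrm{tr}(A^\top A)\ge6$, and each of these $d-1$ factors is at most $2^{-1/2}$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Notation and definitions}

For Lemmas~\ref{lem:pass} and~\ref{lem:window}, fix a cut $S$ whose gap, $\Delta$, satisfies $\Delta\ge400L^{1/2}$. Hug commutes with rigid motions. We may therefore place the origin at the midpoint of a pair that attains the gap, and take the hyperplane of Condition~\ref{cond:spare} to be $\{x_d=0\}$. Set $\epsilon=1/100$.

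Call a pair $k\in S$, $l\notin S$ \emph{admissible} if $\norm{m_{kl}}\le4\Delta$ and $\norm{m_k-m_l}\le1.2\Delta$. For such a pair, let $u=(m_l-m_k)/\norm{m_l-m_k}$ and
\[
 W_{kl}=\left\{z:\ \norm{c(z)-m_{kl}}\le6L^{1/2},\ \ |u^\top(z-m_{kl})|\le L^{1/2}\right\}.
\]

\subsection{The highest pass}

\begin{lemma}\label{lem:pass}
Let $\eta\in\RR^d$ satisfy $|\eta^\top m_j|\le\epsilon\Delta\norm{m_j}$ for all $j$. Then there is an admissible pair $(k,l)$ for which the line $\eta+(1-\epsilon)m_{kl}+\RR u$ has a segment of length $\Delta^{-2}$ inside $W_{kl}$.
\end{lemma}

\begin{proof}
\emph{Step 1: locating the pass.} Define
\[
 h_j=\log w_j+\eta^\top m_j-\frac\epsilon2\norm{m_j}^2,\qquad
 b_j(x)=h_j-\frac{1-\epsilon}{2}\norm{x-m_j}^2.
\]
Expanding the squares shows that $\omega_j\{\eta+(1-\epsilon)x\}\propto\exp\{b_j(x)\}$ as a function of $j$. Also
\begin{equation}\label{eq:hbound}
 h_j\le\epsilon\Delta\norm{m_j}-\frac\epsilon2\norm{m_j}^2\le\frac\epsilon2\Delta^2.
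\end{equation}
Let $(k,l,x^*)$ maximise $b_k(x)\wedge b_l(x)$ over $k\in S$, $l\notin S$ and $x\in\RR^d$, and call the maximum $b^*$. Then
\begin{equation}\label{eq:bstar}
 -\left(\frac18+\epsilon\right)\Delta^2\le b^*\le\frac{h_k+h_l}{2}-\frac{1-\epsilon}{8}\Delta^2\le-\frac{1-5\epsilon}{8}\Delta^2.
\end{equation}
The first inequality comes from taking $x=0$ and the pair whose midpoint is the origin, using $L\le\epsilon\Delta^2/2$. The second comes from averaging $b_k(x^*)$ and $b_l(x^*)$, using $\norm{m_k-m_l}\ge\Delta$. The third comes from \eqref{eq:hbound}.

It follows that $h_k+h_l\ge-9\epsilon\Delta^2/4$, and so $h_k,h_l\ge-11\epsilon\Delta^2/4$. The first inequality in \eqref{eq:hbound} then gives $\norm{m_k},\norm{m_l}\le4\Delta$.

Let $r_j=2(h_j-b^*)/(1-\epsilon)$ and $\rho_j=(r_j\vee0)^{1/2}$. The set $\{b_j>b^*\}$ is the open ball with centre $m_j$ and radius $\rho_j$. The bounds above give $r_j\le(1/4+3\epsilon)\Delta^2/(1-\epsilon)$ for all $j$, and $r_k,r_l\ge(1-27\epsilon)\Delta^2/4$. Therefore
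\[
 \rho_j\le0.6\Delta\ \text{ for all }j,\qquad\rho_k,\rho_l\ge0.4\Delta.
\]
Since $b^*$ is maximal, open balls from opposite sides of the cut are disjoint. The closed balls for $k$ and $l$ both contain $x^*$, so they are tangent there:
\[
 x^*=m_k+\rho_ku=m_l-\rho_lu.
\]
In particular $\norm{m_k-m_l}\le1.2\Delta$, and the pair is admissible.

\emph{Step 2: components near the pass lie near a line.} Let
\[
 \Lambda_j=\norm{m_j-x^*}^2-r_j=\frac{2\{b^*-b_j(x^*)\}}{1-\epsilon},
\]
so that $\Lambda_k=\Lambda_l=0$. Let $y_j$ be the distance from $m_j$ to the line $x^*+\RR u$. We claim that
\begin{equation}\label{eq:transverse}
 y_j^2\le\tfrac52\Lambda_j\quad\text{for all }j.
\end{equation}
By symmetry take $j\in S$. Set $\alpha=-u^\top(m_j-x^*)$, so that $\Lambda_j=\alpha^2+y_j^2-r_j$. If $r_j\le\alpha^2$, the claim is immediate. Otherwise $|\alpha|<\rho_j$. The balls for $j$ and $l$ are disjoint, so $(\alpha+\rho_l)^2+y_j^2\ge(\rho_j+\rho_l)^2$, which rearranges to $\Lambda_j\ge2\rho_l(\rho_j-\alpha)$. Hence
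\[
 y_j^2=\Lambda_j+(\rho_j-\alpha)(\rho_j+\alpha)\le(1+\rho_j/\rho_l)\Lambda_j\le\tfrac52\Lambda_j.
\]
This proves \eqref{eq:transverse}, and shows that every $\Lambda_j\ge0$.

\emph{Step 3: sweeping past the midpoint.} Let $z_t=\eta+(1-\epsilon)x^*+tu$. This parameterises the line in the statement. We have
\[
 \omega_j(z_t)=\exp\left\{-\frac{1-\epsilon}{2}\Lambda_j+t\,u^\top(m_j-x^*)-\psi(t)\right\},
\]
where the log-normaliser $\psi$ is convex and $\psi'(t)=u^\top\{c(z_t)-x^*\}$. Since $\Lambda_j\ge0$, we have $\psi(0)\le\log K\le L$. The terms $j=k,l$ give $\psi(t)\ge(t\rho_l)\vee(-t\rho_k)\ge0$. By convexity, and because $\rho_k+\rho_l\ge\Delta$,
\[
 \psi'(-2L/\Delta)\le\frac\Delta2-\rho_k\le\frac{\rho_l-\rho_k}{2}\le\rho_l-\frac\Delta2\le\psi'(2L/\Delta).
\]
The middle term is $u^\top(m_{kl}-x^*)$. So $u^\top\{c(z_{t_0})-m_{kl}\}=0$ for some $t_0$ with $|t_0|\le2L/\Delta$.

For any $|t|\le3L/\Delta$,
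\[
 |t|\norm{m_j-x^*}\le|t|(\Lambda_j^{1/2}+0.6\Delta)\le\Lambda_j/5+5t^2/4+1.8L\le\Lambda_j/5+2L.
\]
Thus $\omega_j(z_t)\le\exp(2L-\Lambda_j/4)$, and so $\sum_j\omega_je^{\Lambda_j/4}\le Ke^{2L}\le e^{3L}$. Jensen's inequality gives $\sum_j\omega_j\Lambda_j\le12L$. By \eqref{eq:transverse}, the part of $c(z_t)-m_{kl}$ perpendicular to $u$ therefore has squared length at most $30L$. Moreover,
\[
 \psi''(t)\le\sum_j\omega_j\norm{m_j-x^*}^2\le12L+0.36\Delta^2\le\Delta^2.
\]
The interval $[t_0,t_0+\Delta^{-2}]$ lies within $\{|t|\le3L/\Delta\}$. On this interval the part of $c(z_t)-m_{kl}$ parallel to $u$ has length at most $1$, so $\norm{c(z_t)-m_{kl}}^2\le30L+1\le36L$.

Finally, $\omega_k(z_0)=\omega_l(z_0)$ means that $(m_l-m_k)^\top(z_0-m_{kl})=\log(w_k/w_l)$. So on the same interval $|u^\top(z_t-m_{kl})|\le4L/\Delta\le L^{1/2}$.
\end{proof}

\subsection{A window of bounce points}

\begin{lemma}\label{lem:window}
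Suppose that $\Delta/(800L^{1/2})\le s\le\Delta/(400L^{1/2})$. Then there are $k\in S$, $l\notin S$ and a measurable set $G\subset\RR^d$ such that
\[
 \int_GO_{kl}(z)\md z\ge w^C\Delta^{-3}
 \qquad\text{and}\qquad
 \sup_x\int_G\phi_s(z-x)\md z\le w^{-C}\Delta^{-3}.
\]
\end{lemma}

\begin{proof}
Since $\Delta\ge400L^{1/2}$, we have $200L^{1/2}\le\Delta/\sigma\le800L^{1/2}$. Let $\eta\sim\Normal(0,\sigma^2I_d)$. With probability at least $1-Ke^{-2L}\ge1/2$,
\[
 |\eta^\top m_j|\le2L^{1/2}\sigma\norm{m_j}\le\epsilon\Delta\norm{m_j}\quad\text{for all }j,
\]
and then Lemma~\ref{lem:pass} applies.

For each admissible pair, let $\Gamma_{kl}$ be the union of those lines parallel to $u$ that meet $W_{kl}$ in a set of length at least $\Delta^{-2}$. There are at most $K^2/4$ pairs. So one pair, which we now fix, has $\Pr\{\eta+(1-\epsilon)m_{kl}\in\Gamma_{kl}\}\ge w^2$. The shift $\epsilon m_{kl}$ has length at most $32L^{1/2}\sigma$. Applying the Cauchy--Schwarz inequality to the Gaussian likelihood ratio gives
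\[
 \Pr(\eta+m_{kl}\in\Gamma_{kl})\ge w^4\exp(-1024L).
\]
Because $c(z)$ does not depend on $z_d$ and $u_d=0$, the set $\Gamma_{kl}$ is invariant under translation along $e_d$. Hence $\Gamma=\Gamma_{kl}\cap\{|z_d|\ge\Delta\}$ satisfies
\begin{equation}\label{eq:Gamma}
 \Pr(\eta+m_{kl}\in\Gamma)\ge w^{1028}\times2\Phi(-\Delta/\sigma)\ge w^C.
\end{equation}

Let $G$ be the set of $z\in\Gamma\cap W_{kl}$ for which the ray $\{z-tu:t>0\}$ meets $W_{kl}$ in length at most $\Delta^{-2}$. A line parallel to $u$ meets $G$ in length exactly $\Delta^{-2}$ if it lies in $\Gamma$, and misses $G$ otherwise. Integrating along these lines first,
\[
 \int_G\phi_s(z-x)\md z\le\frac{1}{s\Delta^2}\le800L^{1/2}\Delta^{-3},
\]
which is the second claim.

For $z\in G$, the gradient $g=c-z$ has $|u^\top g|\le7L^{1/2}$ and $\norm{g}\ge|z_d|\ge\Delta$. This is the purpose of the spare coordinate. By \eqref{eq:miss},
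\[
 \norm{\sF_zm_k-m_l}^2\le144L+(1.2\times7)^2L\le256L.
\]
Also, $|u^\top(z-m_k)|$ and $|u^\top(z-m_l)|$ are at most $0.6\Delta+L^{1/2}\le\Delta$, while $m_k$, $m_l$ and $m_{kl}$ have the same projection onto $u^\perp$. Lemma~\ref{lem:overlap} now gives
\[
 \int_GO_{kl}(z)\md z\ge2\Phi(-8L^{1/2})\times\frac{\phi(\Delta/\sigma)}{\sigma\Delta^2}\times\Pr(\eta+m_{kl}\in\Gamma).
\]
The first claim follows from \eqref{eq:Gamma}, $\sigma\le\Delta$ and $\Delta/\sigma\le800L^{1/2}$.
\end{proof}

\subsection{Completing the proof}

The remaining step is a decomposition over mixture components, in the manner of \citet{MR2002} and \citet{GLR2018}; see also \citet{Qin2026}. Write $f_k=\int f\pi_k$ and $V_k=\Var_{\pi_k}(f)$. For $k\ne l$ we have $V_k+V_l\le V(f)/w$. We claim that, for every cut $S$,
\begin{equation}\label{eq:cut}
 \min_{k\in S,\,l\notin S}(f_k-f_l)^2\le w^{-C}\left\{V(f)+D^2T_{\max}\cE_{hug}(f)\right\}.
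\end{equation}

Suppose first that the gap satisfies $\Delta<400L^{1/2}$. A pair attaining it has $\int\pi_k\wedge\pi_l=2\Phi(-\Delta/2)\ge w^C$. Integrating $(f_k-f_l)^2\le2(f-f_k)^2+2(f-f_l)^2$ against $\pi_k\wedge\pi_l$ gives \eqref{eq:cut}.

Otherwise take $s$, $k$, $l$ and $G$ as in Lemma~\ref{lem:window}, and write $y=\sF_zx$. Integrate
\[
 (f_k-f_l)^2\le3\{f(x)-f_k\}^2+3\{f(y)-f_l\}^2+3\{f(x)-f(y)\}^2
\]
against $\mathbf{1}_G(z)\phi_s(z-x)\{\pi_k(x)\wedge\pi_l(y)\}\md x\md z$, a measure of mass at least $w^C\Delta^{-3}$. By the second claim of Lemma~\ref{lem:window}, the first term on the right contributes at most $w^{-C}\Delta^{-3}V_k$. After changing variables from $x$ to $y$, the second contributes at most $w^{-C}\Delta^{-3}V_l$. By \eqref{eq:form} and $\pi_j\le\pi/w$, the third contributes at most $6\cE_s(f)/w$. Hence
\[
 \min_{k\in S,\,l\notin S}(f_k-f_l)^2\le w^{-C}\left\{V(f)+\Delta^3\cE_s(f)\right\}.
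\]
This holds for all $s$ in a subinterval of $[0,T_{\max}/2]$ of length $\Delta/(800L^{1/2})$. Since $\cE_{hug}=(2/T_{\max})\int_0^{T_{\max}/2}\cE_s\md s$, the average of $\cE_s(f)$ over that subinterval is at most $400L^{1/2}T_{\max}\cE_{hug}(f)/\Delta$. As $\Delta\le D$, this proves \eqref{eq:cut}.

Now relabel so that $f_1\le\dots\le f_K$. Applying \eqref{eq:cut} with $S=\{1,\dots,j\}$ bounds $(f_{j+1}-f_j)^2$ for each $j$. The theorem follows from
\[
 \Var_\pi(f)\le V(f)+(f_K-f_1)^2\le V(f)+K^2\max_j(f_{j+1}-f_j)^2
\]
and $K\le1/w$.\qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\subsection{A conductance bound}

The next lemma is the standard close-coupling argument \citep[e.g.][]{ALPW2024}, adapted to steps that shrink in the tails. Let $\nu_0=\Normal(0,I_d)$. We use two published results.

First, if a $\nu_0$-reversible kernel satisfies $\int_A\sP(x,A^c)\,\nu_0(\mathsf{d}x)\ge\varphi\,\nu_0(A)$ whenever $\nu_0(A)\le1/2$, then its Dirichlet form is at least $\varphi^2/2$ times the variance \citep{LawlerSokal1988}.

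Second, if $\nu$ is $\nu_0$ conditioned on a convex set, then $\Phi^{-1}\{\nu(A^t)\}\ge\Phi^{-1}\{\nu(A)\}+t$, where $A^t$ is the $t$-neighbourhood of $A$ \citep{BL1996,Caffarelli2000}. Since $(\Phi^{-1})'=1/\phi(\Phi^{-1})$, any partition of the convex set in which $A_1$ and $A_2$ are at least $t$ apart therefore has
\begin{equation}\label{eq:iso}
 \nu(A_3)\ge t\,\phi\left[\Phi^{-1}\{\nu(A_1)\wedge\nu(A_2)\}\right].
\end{equation}

\begin{lemma}\label{lem:cond}
Let $\sP$ be $\nu_0$-reversible, and let $N\ge d^{1/2}$ and $0<\xi\le1$. Suppose that
\[
 \norm{\sP(x,\cdot)-\sP(x',\cdot)}_{TV}\le\frac12\quad\text{whenever}\quad\norm{x-x'}\le\frac{\xi N}{N+\norm{x}}.
\]
Then $\Var_{\nu_0}(f)\le C\xi^{-2}\cE(f)$ for all $f\in L^2(\nu_0)$.
\end{lemma}

\begin{proof}
Let $0<p=\nu_0(A)\le1/2$. Set $A_1=\{x\in A:\sP(x,A^c)<1/4\}$ and $A_2=\{x\notin A:\sP(x,A)<1/4\}$, and let $A_3$ be the remainder. By reversibility the flow out of $A$ is at least $\nu_0(A_3)/8$. It suffices to show that $\nu_0(A_3)\ge\xi p/C$, so we may assume that $\nu_0(A_3)<p/2$. Then $\nu_0(A_1),\nu_0(A_2)\ge p/2$.

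Let $\nu$ be $\nu_0$ conditioned on the ball of radius $N+\{2\log(4/p)\}^{1/2}$ about the origin. By Gaussian concentration the complement of this ball has measure at most $p/4$, so $\nu(A_1),\nu(A_2)\ge p/4$. The hypothesis implies that, within the ball, $A_1$ and $A_2$ are at least $\xi/[2+\{2\log(4/p)\}^{1/2}]$ apart. Since $\phi\{\Phi^{-1}(p/4)\}\ge p\{\log(4/p)\}^{1/2}/C$, \eqref{eq:iso} gives $\nu(A_3)\ge\xi p/C$. Finally $\nu_0(A_3)\ge\nu(A_3)/2$.
\end{proof}

\subsection{Mixing within components}

\begin{lemma}\label{lem:local}
Let $\cE_{loc}$ be the Dirichlet form of the second kernel in Theorem~\ref{thm:conv}. If $\epsilon_0$ is a sufficiently small absolute constant, then $V(f)\le\tau_0\,\cE_{loc}(f)$, where $\tau_0=CR^4d^2(d+R^2)$ in case (i) and $\tau_0=CR^2L$ in case (ii).
\end{lemma}

\begin{proof}
Let $q$ be the proposal density. We have
\[
 \pi(x)q(y\mid x)\wedge\pi(y)q(x\mid y)\ge\sum_kw_k\left\{\pi_k(x)q(y\mid x)\wedge\pi_k(y)q(x\mid y)\right\}.
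\]
So it suffices to treat, for each $k$, the Metropolis--Hastings kernel with the same proposal $q$ but with target $\pi_k$. Denote its acceptance ratio by $r$. Translate so that $m_k=0$; then $\norm{m_j}\le R$ and $\norm{c(x)}\le R$.

To apply Lemma~\ref{lem:cond}, we show that the rejection probability is at most $1/8$ everywhere, and that proposals from nearby points are within $1/4$ in total variation. In these estimates $Z\sim\Normal(0,I_d)$, and $C$ does not depend on $\epsilon_0$.

\emph{Case (i).} Write $y=x+\varsigma(x)Z$, where $\varsigma=\mu/(1\vee\norm{g})$. The Hessian of $\log\pi$ is $-I$ plus a covariance matrix of the means, so $1\vee\norm{g}$ is $R^2$-Lipschitz. Hence $\gamma=\varsigma(x)/\varsigma(y)$ satisfies $|\gamma-1|\le R^2\norm{y-x}\le\epsilon_0\norm{Z}/d$. Now
\[
 \log r=-\varsigma(x)x^\top Z-\frac{\varsigma(x)^2}{2}\norm{Z}^2+\frac d2\left(\log\gamma^2-\gamma^2+1\right)-\frac{\gamma^2-1}{2}\left(\norm{Z}^2-d\right).
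\]
With probability at least $0.95$, both $|x^\top Z|\le C\norm{x}$ and $|\norm{Z}^2-d|\le Cd^{1/2}$. Also $\norm{x}\le\norm{g(x)}+R$, so $\varsigma(x)\norm{x}\le\mu(1+R)\le2\epsilon_0$. On this event $|\gamma-1|\le C\epsilon_0d^{-1/2}$, and each of the four terms is at most $C\epsilon_0$ in absolute value. For small $\epsilon_0$ the rejection probability is therefore at most $1/8$.

If $\norm{x-x'}\le\epsilon_0\varsigma(x)$, then $|\varsigma(x)/\varsigma(x')-1|\le\epsilon_0^2/d$. The Kullback--Leibler divergence between the two proposals is then at most $C\epsilon_0^2$, and Pinsker's inequality gives the total variation bound. Since $\varsigma(x)\ge\mu/(R+\norm{x})$, Lemma~\ref{lem:cond} applies with $N=R+d^{1/2}$ and $\xi=\epsilon_0\mu/N$.

\emph{Case (ii).} Take $\epsilon_0$ small enough that $h\le1/4$, and let $\beta=(1-h)^{1/2}$. Then $1-\beta\le h$ and $y=\beta x+(1-\beta)c(x)+h^{1/2}Z$. The kernel $\Normal(\beta x,hI)$ is $\nu_0$-reversible, and comparing $q$ with it gives
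\[
 (1+\beta)\log r=c(y)^\top(x-\beta y)-c(x)^\top(y-\beta x)+\frac{1-\beta}{2}\left\{\norm{c(x)}^2-\norm{c(y)}^2\right\}.
\]
Here $\beta(x-\beta y)=hy-(1-\beta)c(x)-h^{1/2}Z$. The function $\Psi(y)=\log\sum_jw_j\exp(y^\top m_j-\norm{m_j}^2/2)$ is convex with gradient $c$. It has $\Psi(0)\le0$ and, because $m_k=0$, $\Psi(y)\ge-L$. Hence $c(y)^\top y\ge\Psi(y)-\Psi(0)\ge-L$, and
\[
 \log r\ge-C\left(hL+hR^2+h^{1/2}\max_j|m_j^\top Z|\right).
\]
The maximum has expectation at most $R\{2\log(2K)\}^{1/2}\le2RL^{1/2}$. So the rejection probability is at most $\EE[(-\log r)\vee0]\le C\epsilon_0^{1/2}\le1/8$.

The proposal means from $x$ and $x'$ differ by at most $\norm{x-x'}+hR$. If $\norm{x-x'}\le h^{1/2}/2$, the total variation distance is at most $\phi(0)(1/2+h^{1/2}R)\le1/4$. Lemma~\ref{lem:cond} applies with $N=d^{1/2}$ and $\xi=h^{1/2}/2$.
\end{proof}

\subsection{Alternating the kernels}

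Let $\sP_1$ and $\sP_2$ be the lazy versions of Hug and of the second kernel, so that $\sP=\sP_1\sP_2$. Denote their Dirichlet forms by $\cE^{(1)}$ and $\cE^{(2)}$. Theorem~\ref{thm:main} and Lemma~\ref{lem:local} give
\[
 \Var_\pi(f)\le\tau_1\{\cE^{(1)}(f)+\cE^{(2)}(f)\},\qquad\tau_1=w^{-C}(\tau_0+R^3).
\]
Let $f$ have mean zero, and set $f'=\sP_2f$ and $f''=\sP_1f'$. Both operators are self-adjoint with spectrum in $[0,1]$, and on this interval $1-t^2\ge1-t\ge t^2(1-t)$. Therefore, in the norm of $L^2(\pi)$,
\[
 \norm{f}^2-\norm{f'}^2\ge\cE^{(2)}(f'),\qquad\norm{f'}^2-\norm{f''}^2\ge\cE^{(1)}(f').
\]
Adding these gives $\norm{f}^2-\norm{f''}^2\ge\norm{f'}^2/\tau_1\ge\norm{f''}^2/\tau_1$. Thus $\tau\le\tau_1$, which proves (i) and (ii).

For the final assertion take the target \eqref{eq:two}. If $x\sim\Normal(-ae_1,I)$, the proposal \eqref{eq:pcn} has $y_1+a\le\beta(x_1+a)+h^{1/2}Z_1+2ah$. The right-hand side is a standard Gaussian plus at most $a/2$. So the second kernel has a switching probability of $p_{loc}\le\Phi(-a)+\Phi(-a/2)$. With $f=\mathrm{sign}(x_1)$,
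\[
 \norm{\sP f}\ge\langle f,\sP f\rangle\ge1-p_{hug}-p_{loc}.
\]
Hence $1+\tau\ge1/\{2(p_{hug}+p_{loc})\}$, and Theorem~\ref{thm:two}(i) completes the proof.\qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\emph{Part (i).} Let $\pi_1$ be the narrow component and $\pi_2$ the wide one, and let $y=x_B$ be the proposal. The map $(x,v)\mapsto(x_B,-v_B)$ is an involution that preserves volume and speed \citep[Section 2]{LS2023}. It therefore preserves $\phi(v)\md x\md v$, under which both $x$ and $y$ have Lebesgue marginals. As for \eqref{eq:pJ}, the switching probability is at most
\[
 \iint\phi(v)\{\pi_1(x)\wedge\pi_2(y)\}\md x\md v+\Phi(-a)+\Phi(-a/2).
\]
The last two terms sum to at most $e^{-a^2/8}$. For any $b>0$,
\[
 \pi_1(x)\wedge\pi_2(y)\le\{\pi_1(x)\wedge b\}+\{\pi_2(y)-b\}_+,
\]
so the double integral is at most $\int\phi_1\wedge b+\int(\phi_2-b)_+$. Choose $b$ to be the common value of $\phi_1$ and $\phi_2$ on the sphere where they cross. This sum then equals $\int\phi_1\wedge\phi_2$, which is at most $\int(\phi_1\phi_2)^{1/2}=(4/5)^{d/2}$.

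\emph{Part (ii).} Let $m_1=-ae_1$ and $m_2=ae_1$. The other components have total weight at most $ne^{-3a^2/8}$. By the argument for \eqref{eq:pJ} and Lemma~\ref{lem:overlap}, the switching probability is at most
\[
 e^{-a^2/(2\sigma^2)}\,\EE\left[e^{-M^2/8}\right]+2\Phi(-a)+4ne^{-3a^2/8},\qquad z\sim\Normal(0,\sigma^2I_d).
\]
If $s<1$, the first term is at most $e^{-a^2/4}$. So let $s\ge1$.

Write $z=(z',z'')$ with $z'\in\RR^n$. The weights were chosen so that $\omega_k(z)\propto\exp(z^\top m_k)$. Hence $c(z)=(a\nabla\Psi_0(az'),0)$, where
\[
 \Psi_0(y)=\log\Big\{\cosh y_1+\sum_{j=2}^n\cosh(y_j/2)\Big\}.
\]
This function is even and has a positive-definite Hessian everywhere. Integrating the Hessian along rays gives $\norm{\nabla\Psi_0(y)}\ge(\norm{y}\wedge1)/C_n$, and so $\norm{c(z)}\ge\{(a^2\norm{z'})\wedge a\}/C_n$.

Since $d-n\ge8a^2$, the event $\{\norm{z'}\le a\sigma,\ \norm{z''}\ge2a\sigma\}$ fails with probability at most $C_ne^{-a^2/C_n}$. On this event the first $n$ coordinates of $g=c-z$ have norm at most $a+a\sigma\le\norm{z''}$. Therefore $\norm{(I-\ghat\ghat^\top)c}^2\ge\norm{c}^2/2$, and \eqref{eq:miss} gives $M^2\ge\norm{c}^2$. Integrating over $z'$,
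\[
 \EE\left[e^{-M^2/8}\right]\le C_n(\sigma a^2)^{-n}+C_ne^{-a^2/C_n}.
\]
The result follows because $\sigma^{-n}e^{-a^2/(2\sigma^2)}\le C_na^{-n}$ for every $\sigma$.\qed

\end{document}
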